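\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newenvironment{restate}[1]{\par\medskip\noindent{\bf #1.}\ \itshape}{\par\medskip}

\newcommand{\R}{\mathcal{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Leak}{\mathrm{Leak}}
\newcommand{\sh}{\mathbin{\|}}

\begin{document}

\title{Secrecy in Concurrent Sessions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Halpern and O'Neill's total secrecy protects what each agent sees, but not
the order in which the events of different agents occur. They left open
whether this is a problem. We show that it becomes one when several
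noncommunicating sessions of an asynchronous trace system run
concurrently, and we determine how many sessions it can take to expose a
leak. If events carry session names and each of $n$ agents is to be
protected from the others together, then $n!$ sessions always suffice and
are sometimes needed. If sessions are anonymous, there is no computable
bound, even for two agents and finitely many traces. Indeed, for every NP
set $S$ of integers greater than 1, written in binary, there is a finite
system for which $k$ anonymous sessions violate total secrecy exactly when
$k\in S$. Up to replacing $k$ by a fixed power of $k$, the sets of
integers greater than 1 that arise in this way are exactly those in NE.
For named probabilistic sessions of bounded length, under all schedules
fixed in advance, two sessions suffice to expose any dependence among the
agents' views.
\end{abstract}

\section{Introduction}

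Since the work of \citet{Sut86}, secrecy has often been understood as a
form of independence: whatever one agent observes should be compatible
with whatever another might observe. \citet{HO} developed this idea into a
theory of secrecy for agents who interact over time. Their strongest
possibilistic requirement, \emph{total secrecy}, holds exactly when one
agent can never rule out a satisfiable fact about the local state of the
other.

In an asynchronous system, some facts belong to neither agent's local
state. The main example is whether an event of one agent came before an
event of the other. Halpern and O'Neill observe in their Section~6.1 that
total secrecy leaves such facts unprotected. They ask whether this
matters, and report that they found no example where it does. Their
equivalence between total secrecy and the \emph{asynchronous separability}
of \citet{ZL97} avoids the issue by assuming that the system is closed
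under interleavings.

The order of events matters as soon as the agents use a system more than
once. An agent who takes part in two concurrent sessions sees how her own
events in one are ordered relative to her own events in the other. This
is part of her local state, and the ordering constraints inside the
sessions can pass it to another agent. We give a totally secret system
with three event types in which $k$ completed sessions carry an arbitrary
permutation of $k$ objects from one agent to the other. The sessions share
no state and exchange no messages.

A designer might hope to restore the guarantee by checking secrecy for
some small number of sessions. Our main results say how far this hope is
justified. The answer depends on whether an agent can tell which session
an event belongs to.

If she can, the number of sessions to be checked depends only on the
number $n$ of agents, and it is exactly $n!$. Here we require that each
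agent maintain total secrecy with respect to the others as a group. The
systems that pass the check are those in which the agents can always be
served one after another in a single fixed order.

If she cannot, there is no such number. Erasing session names never
creates a leak, but it can hide one for an uncomputably large number of
sessions. Moreover, a leak that has appeared can disappear when another
session is added. We show that every NP set of integers greater than~1 is
the set of session counts at which some finite two-agent system leaks.
For instance, there is a finite system that leaks precisely when the
number of sessions is prime. In all these systems the low-level agent sees
at most two events per session, and the same session counts are obtained
for the weaker requirement of \emph{run-based secrecy}. An upper bound on
the complexity of such sets matches the construction up to a polynomial
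rescaling of the number of sessions.

Finally, we consider probabilistic sessions of bounded length, with
session names and an arbitrary schedule that is fixed in advance. In this
setting two sessions suffice for any number of agents. They force each
step of a session to be reserved for at most one agent.

Section~\ref{sec:model} recalls the trace model and defines sessions.
Sections~\ref{sec:poss} and~\ref{sec:prob} treat nonprobabilistic and
probabilistic systems, Section~\ref{sec:rw} discusses earlier work, and
Section~\ref{sec:concl} lists some remaining questions. Further examples
and the longer proofs appear in the appendices.

\section{Traces and Sessions}\label{sec:model}

There are $n\ge2$ agents, with pairwise disjoint finite sets
$E_1,\dots,E_n$ of events. When $n=2$ we call the agents $L$ (low) and $H$
(high). A \emph{trace} is a finite sequence of events, and $\lambda$ is
the empty trace. Agent $i$'s \emph{view} $\tau|_i$ of a trace $\tau$ is
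the subsequence of events in $E_i$. An \emph{asynchronous trace system},
or simply a \emph{system}, is a nonempty prefix-closed set $\Sigma$ of
traces. It is \emph{finite} if it has finitely many traces. We write
$V_i(\Sigma)=\{\tau|_i:\tau\in\Sigma\}$, and say that $\tau$
\emph{realizes} the tuple $(\tau|_1,\dots,\tau|_n)$.

Halpern and O'Neill associate with $\Sigma$ a set $\R(\Sigma)$ of runs.
A run is a maximal chain of traces in the prefix order, and an agent's
local state is her view of the current trace. Agent $H$ maintains
\emph{total secrecy} with respect to $L$ if every local state of $L$ and
every local state of $H$ occur together at some point. For
\emph{run-based secrecy} they need only occur on a common run. Thus total
secrecy says that each pair $(u,v)\in V_L(\Sigma)\times V_H(\Sigma)$ is
realized in $\Sigma$. Run-based secrecy says that, for each such pair,
some trace of $\Sigma$ has views that extend $u$ and $v$.

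\begin{definition}
A system $\Sigma$ is \emph{totally secret} if every tuple in
$V_1(\Sigma)\times\dots\times V_n(\Sigma)$ is realized by a trace of
$\Sigma$.
\end{definition}

Changing one coordinate at a time shows that this holds iff each agent
maintains total secrecy with respect to the group agent whose state is the
tuple of the other agents' states.

For sets of words $X$ and $Y$, let $X\sh Y$ be the set of all
interleavings of a word of $X$ with a word of $Y$.

\begin{definition}
The system of \emph{$k$ anonymous sessions} of $\Sigma$ is
$\Sigma^{(k)}=\Sigma\sh\cdots\sh\Sigma$, with $k$ factors. The system of
\emph{$k$ named sessions} is $\Sigma^{[k]}=\Sigma_1\sh\cdots\sh\Sigma_k$,
where $\Sigma_s$ is the copy of $\Sigma$ in which every event carries the
subscript $s$. Each event belongs to the same agent as in $\Sigma$.
\end{definition}

We repeatedly use the following \emph{insertion principle}. If a
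subsequence is marked in each of several words, then any interleaving of
the marked subsequences extends to an interleaving of the words. To see
this, insert each maximal unmarked block immediately before the next
marked symbol of its word, or at the end if there is none. One consequence
is that
\[
V_i(\Sigma\sh\Sigma')=V_i(\Sigma)\sh V_i(\Sigma').
\]
In particular, every view of $\Sigma^{(k)}$ comes from a view of
$\Sigma^{[k]}$ by erasing names. So if $\Sigma^{[k]}$ is totally secret,
then so is $\Sigma^{(k)}$.

\section{Sessions in Nonprobabilistic Systems}\label{sec:poss}

\subsection{Leaking Through the Order of Events}

\begin{example}\label{ex:channel}
There is a high input $h$, a high output $c$ (a confirmation), and a low
output $\ell$. Let $\Sigma$ consist of the traces such that
\begin{itemize}
\item $\ell$ and $c$ each occur at most once;
\item if $c$ occurs, it comes after some $h$; and
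\item if both $\ell$ and $c$ occur, then $\ell$ comes after some $h$ and
before $c$.
\end{itemize}
This set is prefix-closed, and the input $h$ is always enabled. It is
totally secret. Every high view is itself a trace, and $\ell$ can be
inserted immediately before $c$, or at the end if there is no $c$.

Now take $k$ named sessions. Agent $H$ chooses a permutation $\pi$ of
$\{1,\dots,k\}$. For $j=1,\dots,k$ in turn, she inputs $h_{\pi(j)}$ and
waits for $c_{\pi(j)}$. There are traces in which she finishes and $L$
sees all $k$ outputs. In every one of them, $L$'s view is
$\ell_{\pi(1)}\cdots\ell_{\pi(k)}$. Thus, whenever all the sessions
complete, they transmit $\log_2 k!$ bits without error. Already for $k=2$,
the low view $\ell_2\ell_1$ rules out the high view $h_1c_1h_2c_2$.
\end{example}

A two-agent system $\Sigma$ satisfies \emph{asynchronous separability} if
$V_L(\Sigma)\sh V_H(\Sigma)\subseteq\Sigma$. This implies total secrecy,
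and the converse holds for systems closed under interleavings
\citep[Propositions~6.8 and~6.9]{HO}. Every system in the gap between the
two notions leaks when it runs next to a suitable totally secret system.

\begin{proposition}\label{pro:context}
A two-agent system $\Sigma$ satisfies asynchronous separability iff
$\Sigma\sh\Sigma'$ is totally secret for every finite totally secret
system $\Sigma'$ whose events are disjoint from those of $\Sigma$.
\end{proposition}

\subsection{Named Sessions}

Less than separability is needed if a system runs only next to copies of
itself.

\begin{definition}
A system $\Sigma$ is \emph{serial} if there is a permutation $\pi$ of the
agents such that $u_{\pi(1)}u_{\pi(2)}\cdots u_{\pi(n)}\in\Sigma$ whenever
$u_i\in V_i(\Sigma)$ for all $i$.
\end{definition}

\begin{theorem}\label{thm:named}
For a system $\Sigma$ with $n$ agents, the following are equivalent:
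\begin{itemize}
\item[(a)] $\Sigma^{[k]}$ is totally secret for every $k$;
\item[(b)] $\Sigma^{[n!]}$ is totally secret;
\item[(c)] $\Sigma$ is serial.
\end{itemize}
\end{theorem}

The number $n!$ cannot be lowered for any $n\ge2$, even for finite systems
in which each agent sees at most one event (Example~\ref{ex:factorial}).
The theorem also explains why the system that prompted Halpern and
O'Neill's question looks harmless: it is serial (Example~\ref{ex:HO}).

When $\Sigma$ is given by a finite automaton, condition (c) asks whether
one of $n!$ inclusions between regular languages holds. Secrecy for all
numbers of named sessions is therefore decidable for such systems.

\subsection{Anonymous Sessions}\label{sec:anon}

With names, a leak in $k$ sessions persists in $k+1$, since the extra
session can be absent from every view. Without names, the extra session
provides new ways to explain the same observations. We therefore record
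the whole set of session counts at which secrecy fails.

\begin{definition}
The \emph{leak set} of $\Sigma$ is
$\Leak(\Sigma)=\{k\ge1:\Sigma^{(k)}\mbox{ is not totally secret}\}$.
\end{definition}

Throughout, an integer $k$ is given to a Turing machine in binary. Our
main result is the following.

\begin{theorem}\label{thm:anon}
\mbox{}
\begin{itemize}
\item[(a)] Suppose that $S\subseteq\{2,3,\dots\}$ is accepted by a
nondeterministic one-tape Turing machine that runs in time $O(k^{1/4})$ on
input $k$. Then $S=\Leak(\Sigma)$ for some finite two-agent system
$\Sigma$ whose low views have length at most 2. Moreover, $H$ maintains
run-based secrecy with respect to $L$ in $\R(\Sigma^{(k)})$ iff
$k\notin S$.
\item[(b)] The leak set of every finite two-agent system is accepted in
nondeterministic time $k^{O(1)}$.
\end{itemize}
\end{theorem}

Part (a) covers every NP subset of $\{2,3,\dots\}$, since such a set is
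accepted in time $(\log k)^{O(1)}$. Since $1\notin S$, the system $\Sigma$
itself is totally secret.

Here is the idea of the construction. The critical low view is a word
$\langle w\rangle$, in which one session supplies the two brackets and
each of the other $k-1$ sessions supplies a letter of $w$. The critical
high view shows all $k$ sessions moving in lockstep through a sequence of
windows. Interleaving the two views cuts $w$ into boundedly many pieces,
one for each window. The high view also contains a stock of events that
can be attributed to the sessions in many ways. Accounting for this stock
imposes linear inequalities on the lengths of the pieces. We arrange that
the two views are compatible exactly when $w$ fails to be a correct record
of a computation accepting $k$. The delicate part is to make \emph{all
other} pairs of views compatible, including those with unfinished
sessions, several pairs of brackets, or high events out of lockstep.

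Let NE be the class of sets of integers accepted in nondeterministic time
$k^{O(1)}$. By a theorem of \citet{JS74}, a set of positive integers is in
NE iff it is the set of sizes of the finite models of a first-order
sentence.

\begin{corollary}\label{cor:NE}
A set $S\subseteq\{2,3,\dots\}$ is in {\rm NE} iff, for some integer
$c\ge1$, the set $\{k^c:k\in S\}$ is the leak set of a finite two-agent
system.
\end{corollary}

\begin{proof}
Suppose that a one-tape machine accepts $S$ in time $O(k^a)$, where $a$ is
a positive integer, and take $c=4a$. The $c$th root of an input $K$ can be
computed, and checked to be exact, in time $(\log K)^{O(1)}$. So
Theorem~\ref{thm:anon}(a) applies to $\{k^c:k\in S\}$. For the converse,
compute $k^c$ and apply Theorem~\ref{thm:anon}(b).
\end{proof}

For a finite system, secrecy for any given number of sessions can be
checked by enumeration. The construction shows that no algorithm can tell
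when to stop.

\begin{corollary}\label{cor:undec}
Given the list of traces of a finite totally secret two-agent system
$\Sigma$, it is undecidable whether $\Sigma^{(k)}$ is totally secret for
all $k$. No computable function of that list bounds the least element of
$\Leak(\Sigma)$ whenever this set is nonempty. Both statements hold even
if the low views of $\Sigma$ have length at most 2.
\end{corollary}

\section{Sessions in Probabilistic Systems}\label{sec:prob}

A \emph{probabilistic session} of length $m$ is a probability distribution
on the words of length $m$ over $E_1\cup\dots\cup E_n\cup\{\bullet\}$.
Here $\bullet$ is an internal step that nobody sees; it can also be used
to pad shorter executions. A \emph{schedule} for $k$ sessions is a word
over $\{1,\dots,k\}$ in which every symbol occurs $m$ times. Given a
schedule, we sample $k$ words independently, attach session names to their
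events, and interleave them as the schedule prescribes. The schedule does
not depend on the samples.

\begin{definition}
A probabilistic session is \emph{secret in $k$ copies} if, for each
schedule for $k$ sessions, the agents' views of the resulting trace are
mutually independent.
\end{definition}

For two agents this is \emph{run-based probabilistic secrecy} under each
schedule. Indeed, both agents have perfect recall. By Proposition~4.7 of
\citet{HO}, run-based probabilistic secrecy then holds iff, for all local
states $u$ and $v$, the events ``$L$ passes through $u$'' and ``$H$ passes
through $v$'' are independent. By inclusion and exclusion, this is
independence of the final views.

Agent $i$'s \emph{timed view} $X_i$ of a session is the word of length $m$
obtained by replacing every event outside $E_i$ by $\bullet$. It is what
she would see if the system were synchronous.

\begin{theorem}\label{thm:prob}
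For a probabilistic session of finite length with any number $n\ge2$ of
agents, the following are equivalent:
\begin{itemize}
\item[(a)] the session is secret in $k$ copies for every $k$;
\item[(b)] the session is secret in two copies;
\item[(c)] the timed views $X_1,\dots,X_n$ are mutually independent.
\end{itemize}
If these conditions hold, then for each step $t$ at most one agent has an
event at step $t$ with positive probability.
\end{theorem}

Thus, with two named sessions and arbitrary fixed schedules, asynchrony
hides no dependence at all. One copy is not enough
(Example~\ref{ex:prob}).

\section{Related Work}\label{sec:rw}

The closest work is that of \citet{HO}, from which we take the definitions
of secrecy, the trace model, and the question about the order of events.

It has long been known that information-flow properties can fail to
compose. \citet{McC88} gave counterexamples in which components are hooked
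up to one another, and \citet{McL94} and \citet{Man02} developed general
theories of composition. Leaks through the relative order of low events
are also familiar from concurrent programs \citep{SV98,DBY24}, and
\citet{KG15} study how scheduling affects the leakage of composed systems.
Example~\ref{ex:channel} uses this familiar mechanism, within the
constraint of total secrecy. For multithreaded programs, \citet{SS00}
introduced a scheduler-independent bisimulation condition, which
\citet{Sab03} characterized as the most permissive compositional one.
Proposition~\ref{pro:context} and Theorem~\ref{thm:prob} are in a similar
spirit. Our concern, however, is the exact number of identical copies
needed to expose a leak.

Session counts have been studied for cryptographic protocols. Some attacks
need parallel sessions \citep{Mil99}, secrecy is undecidable for
unboundedly many sessions \citep{DLMS99}, and suitable session tags can
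reduce verification to one session \citep{ADK08}. Those results concern an
intruder who carries messages between sessions. In our setting the
sessions do not interact and create no fresh data.

\citet{Hir96} proved that language equivalence is undecidable for a
restricted class of expressions with the shuffle operator.
\citet{DHKRS08} proved undecidability results for information-flow
properties of pushdown systems, and for one such property of finite-state
systems. In Corollary~\ref{cor:undec} the input is just a finite list of
traces, and Theorem~\ref{thm:anon} prescribes the answer for each number
of copies separately.

Several proof ideas are borrowed. The greedy choice in the proof of
Theorem~\ref{thm:named} is the moving-knife procedure of \citet{DS61}.
Lemma~\ref{lem:machines} uses the computation tableau of \citet{Coo71},
the device of recognizing incorrect computations (see, for example,
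\citealp{BB74}), and the encoding of computations by unary predicates and
addition (compare \citealp{Lyn82}). The new step is
Lemma~\ref{lem:systems}, which turns such an encoding into a finite
system. Finally, Theorem~\ref{thm:prob} has a counterpart in the theory of
permutations. For two real random variables with continuous marginals,
dependence can always be detected from the relative orders of four
independent samples, but not always from three \citep{KP13}. In our
discrete setting the freedom to choose the schedule makes two enough.

\section{Conclusion}\label{sec:concl}

Total secrecy of one session does not imply total secrecy of several. With
session names, the missing condition is seriality, and $n!$ sessions test
it. Without names, no computable number of sessions is an adequate test,
even for finite systems.

We do not know whether the power $k^c$ in Corollary~\ref{cor:NE} can be
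removed, that is, whether every NE set of integers greater than~1 is
itself the leak set of a finite system. We have also not treated anonymous
probabilistic sessions, or schedulers that react to the events of a
probabilistic session.

\appendix

\section{Examples of Systems}

\begin{example}\label{ex:factorial}
Fix $n\ge2$. Give agent $i$ an event $e_{i,\pi}$ for each permutation
$\pi$ of the agents. Let $\Sigma$ consist of all traces with at most one
event of each agent, except for the $n!$ traces
\[
e_{\pi(1),\pi}\,e_{\pi(2),\pi}\cdots e_{\pi(n),\pi}.
\]
Only traces of maximal length are removed, so $\Sigma$ is prefix-closed.
Each $e_{i,\pi}$ is a view of $i$, so $\Sigma$ is not serial. By
Theorem~\ref{thm:named}, $\Sigma^{[n!]}$ is not totally secret.

Now let $k<n!$, and fix a view of $\Sigma^{[k]}$ for each agent. Call
$\pi$ \emph{present} if there is a session in which every agent $i$ sees
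$e_{i,\pi}$. At most $k$ permutations are present. Choose an absent
permutation $\pi$, and concatenate the views in the order $\pi$. The only
excluded trace in which the agents appear in this order is the one labeled
$\pi$, and it occurs in no session. Hence $\Sigma^{[k]}$ is totally
secret.
\end{example}

\begin{example}\label{ex:HO}
The system in Section~6.1 of \citet{HO} allows arbitrary low and high
inputs, and a single low output that occurs at most once and never after a
high input. A low view followed by a high view is always a trace. So the
system is serial, and remains totally secret in any number of named or
anonymous sessions. If there is at least one high input, it is not
asynchronously separable. By Proposition~\ref{pro:context}, it then leaks
next to some finite totally secret system.
\end{example}

\begin{example}\label{ex:prob}
Let a session be $\ell h$ or $h\ell$, each with probability $1/2$, where
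$\ell$ is low and $h$ is high. Both views are constant, so the session is
secret in one copy. Each agent can have an event at step 1, so by
Theorem~\ref{thm:prob} it is not secret in two.
\end{example}

\section{Proofs for Section~\ref{sec:poss}}

\begin{restate}{Proposition~\ref{pro:context}}
A two-agent system $\Sigma$ satisfies asynchronous separability iff
$\Sigma\sh\Sigma'$ is totally secret for every finite totally secret
system $\Sigma'$ whose events are disjoint from those of $\Sigma$.
\end{restate}

\begin{proof}
Suppose that $\Sigma$ is separable, and take a low and a high view of
$\Sigma\sh\Sigma'$. Realize their $\Sigma'$-parts by a trace of $\Sigma'$,
and add the remaining events by the insertion principle. The added events
form an interleaving of a low and a high view of $\Sigma$, which is a
trace of $\Sigma$.

Conversely, let $\tau=e_1\cdots e_m\in V_L(\Sigma)\sh V_H(\Sigma)$. Take
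new events $a_j$ and $b_j$ that belong to the same agent as $e_j$, and put
$\rho=a_1b_1\cdots a_mb_m$. Let $\Sigma'$ consist of $\rho$ and all
shorter traces whose views are prefixes of $\rho|_L$ and $\rho|_H$. This
is a finite totally secret system. The two views of
$a_1e_1b_1\cdots a_me_mb_m$ are views of $\Sigma\sh\Sigma'$, so some trace
of $\Sigma\sh\Sigma'$ realizes them. Its $\Sigma'$-part has length $2m$
and must be $\rho$. Each $e_j$ lies between $a_j$ and $b_j$, so its
$\Sigma$-part is $\tau$. Hence $\tau\in\Sigma$.
\end{proof}

\begin{restate}{Theorem~\ref{thm:named}}
For a system $\Sigma$ with $n$ agents, the following are equivalent:
(a) $\Sigma^{[k]}$ is totally secret for every $k$;
(b) $\Sigma^{[n!]}$ is totally secret;
(c) $\Sigma$ is serial.
\end{restate}

\begin{proof}
If $\pi$ witnesses (c), concatenate any given views of $\Sigma^{[k]}$ in
the order $\pi$. The result restricts in each session to a trace of
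$\Sigma$. So (c) implies (a), and (a) clearly implies (b).

Suppose that (b) holds and (c) fails. For each permutation $\pi$, choose
views $u_i^\pi\in V_i(\Sigma)$ such that
\begin{equation}\label{eq:bad}
u^\pi_{\pi(1)}\cdots u^\pi_{\pi(n)}\notin\Sigma .
\end{equation}
Use the permutations as the names of the $n!$ sessions, and give the
events of $u_i^\pi$ the name $\pi$. Let $B_{i,j}$ be the concatenation, in
any order, of the words $u_i^\pi$ with $\pi(j)=i$. Then
$B_{i,1}\cdots B_{i,n}$ contains exactly one view from each session, so it
belongs to $V_i(\Sigma^{[n!]})$. By (b), some $\tau\in\Sigma^{[n!]}$
realizes these $n$ views.

Let $t(i,j)$ be the length of the shortest prefix of $\tau$ whose $i$-view
is $B_{i,1}\cdots B_{i,j}$. For $j=1,\dots,n$ in turn, let $\pi(j)$
minimize $t(i,j)$ among the agents $i$ not yet chosen. If $j<j'$, then
\[
t(\pi(j),j)\le t(\pi(j'),j)\le t(\pi(j'),j'-1).
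\]
Hence every event of $B_{\pi(j),j}$ precedes every event of
$B_{\pi(j'),j'}$. Since $u^\pi_{\pi(j)}$ lies in $B_{\pi(j),j}$, the
restriction of $\tau$ to session $\pi$ is the word in (\ref{eq:bad}). This
is a contradiction.
\end{proof}

The proof of Theorem~\ref{thm:anon} passes through an intermediate notion.
Inequalities between vectors are read coordinatewise.

\begin{definition}
A \emph{test} over a finite alphabet $\Gamma$ consists of sets
$A_1,\dots,A_r\subseteq\Gamma$ and vectors
$b,\alpha_1,\dots,\alpha_r\in\mathbb{Z}^d$, where $r,d\ge1$. It
\emph{catches} a word $w\in\Gamma^*$ if $w=w_1\cdots w_r$ for some words
$w_i\in A_i^*$ with
\[
b+\sum_{i=1}^r|w_i|\,\alpha_i\ge0.
\]
Given a finite set $\T$ of tests over $\Gamma$, a word is \emph{clean} if
no test in $\T$ catches it. Let
$S(\T)=\{|w|+1: w\mbox{ is clean}\}$.
\end{definition}

\begin{lemma}\label{lem:systems}
From a finite set $\T$ of tests with $1\notin S(\T)$, one can compute a
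finite two-agent system $\Sigma$ whose low views have length at most 2,
such that
\begin{itemize}
\item[(i)] if $k\in S(\T)$, then $H$ does not maintain run-based secrecy
with respect to $L$ in $\R(\Sigma^{(k)})$;
\item[(ii)] if $k\ge1$ and $k\notin S(\T)$, then $\Sigma^{(k)}$ is totally
secret.
\end{itemize}
\end{lemma}

\begin{proof}
By padding vectors with zeros, we may assume that all tests have the same
dimension $d$. Choose an integer $D\ge2$ that bounds the absolute values
of all their entries. A \emph{load} is a vector $e\in\{-D,\dots,D\}^d$.

\medskip\noindent\emph{Rules and windows.}
Each of the following \emph{rules} accepts certain loads and has its own
list of \emph{windows}. Each window admits certain pairs $(a,e)$, where
$a\in\Gamma$ and $e$ is a load.
\begin{itemize}
\item For each test $(A_1,\dots,A_r;b,\alpha_1,\dots,\alpha_r)$ there is a
\emph{test rule} with $r$ windows. It accepts $e$ if $e\le b$. Its $i$th
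window admits $(a,e)$ if $a\in A_i$ and $e\le\alpha_i$.
\item For each $j\le d$ and $s\in\{1,-1\}$ there is an \emph{excess rule}
with one window. It accepts $e$ if $se_j>0$. Its window admits $(a,e)$ if
$se_j\ge0$.
\item There is a \emph{balance rule} with one window. It accepts $e$ if
$e_1\ne0$. Its window admits $(a,e)$ if $e_1=0$.
\end{itemize}
Number the windows $2,\dots,p-1$, keeping those of each rule consecutive
and in order. Add two windows, numbered $1$ and $p$, that belong to no
rule and admit every pair.

\medskip\noindent\emph{The system.}
The low events are the letters of $\Gamma$ and two brackets. Put
\[
V_L=\{\lambda,\ \langle\,,\ \langle\,\rangle\}\cup\Gamma,
\]
and call the word $\langle\,\rangle$ a \emph{marker}. The high events are
linearly ordered as follows:
\[
x_1<y_1<\dots<x_d<y_d<o_1<c_1<\dots<o_p<c_p .
\]
They are divided into \emph{classes}. Each $\{x_j,y_j\}$ is a class with
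quota $2D$, and each $\{o_i\}$ and each $\{c_i\}$ is a class with quota 1.
Let $V_H$ be the set of all words, in any order, that exceed no quota.
Call a word \emph{sorted} if it is nondecreasing. The sorted words of
maximal length in $V_H$ are the words
\[
v_e=x_1^{D+e_1}y_1^{D-e_1}\cdots x_d^{D+e_d}y_d^{D-e_d}\,
o_1c_1\cdots o_pc_p ,
\]
where $e$ is a load. We call these words \emph{standard}. In a trace with
a standard high view, a low event is \emph{in window $i$} if it lies
between $o_i$ and $c_i$.

Let $\Sigma$ consist of all $\tau\in V_L\sh V_H$ that satisfy the
following two conditions.
\begin{itemize}
\item[(C1)] If $\tau|_H=v_e$ and $\tau|_L=a\in\Gamma$, then $a$ is in a
window that admits $(a,e)$.
\item[(C2)] If $\tau|_H=v_e$ and $\tau|_L$ is a marker, then for some rule
that accepts $e$, the left bracket is in the first window of the rule and
the right bracket is in its last window.
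\end{itemize}
The sets $V_L$ and $V_H$ are finite and prefix-closed. The conditions
apply only to traces in which both views are maximal in the prefix order.
Hence $\Sigma$ is a finite system, with $V_L(\Sigma)=V_L$ and
$V_H(\Sigma)=V_H$.

\medskip\noindent\emph{Proof of (i).}
Let $w$ be clean, with $|w|=k-1$. Put $u=\langle w\rangle$, and let $v$ be
the sorted interleaving of $k$ copies of $v_0$. These are views of
$\Sigma^{(k)}$. Suppose that some trace of $\Sigma^{(k)}$ has views that
extend $u$ and $v$, and fix a division of this trace into $k$ sessions.

Since $v$ has the greatest possible length, the high view is $v$, and each
session has a high view of maximal length. These views are subsequences of
$v$, so they are standard. Counting the events $x_j$ shows that their
loads sum to $0$. On the low side, each letter of $w$ is the entire low
view of its session. This uses $k-1$ sessions, and the remaining one has
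the marker as its low view.

By (C1) and (C2), each low event is in a window of its own session. If
$i<i'$, every $c_i$ precedes every $o_{i'}$ in $v$. So an event in window
$i$ precedes an event in window $i'$, even if they belong to different
sessions. The window numbers are therefore nondecreasing along $u$. In
particular, all letters of $w$ are in windows of the rule that (C2)
provides for the marker.

If this is the excess rule for $(j,s)$, then $s$ times the $j$th
coordinate of the total load is positive. If it is the balance rule, then
the first coordinate of the total load is nonzero. Both are impossible. So
it is a test rule. Its windows divide $w$ into factors $w_i\in A_i^*$, and
summing the bounds on the loads gives $0\le b+\sum_i|w_i|\alpha_i$. Thus
$w$ is caught, a contradiction.

\medskip\noindent\emph{Proof of (ii).}
Suppose that no word of length $k-1$ is clean. Let $u$ and $v$ be
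arbitrary low and high views of $\Sigma^{(k)}$. Split $u$ into $k$
subsequences in $V_L$, the \emph{low parts}, and split $v$ into $k$
subsequences in $V_H$, the \emph{high parts}. We must pair low parts with
high parts, and interleave $u$ with $v$, so that every pair satisfies (C1)
and (C2). We are free to change the splitting of $v$.

\emph{Step 1: sorting the standard parts.}
Choose a splitting of $v$ with as few standard parts as possible. Let
there be $k'$ of them, and let $v'$ be the subsequence of $v$ that they
form together. We claim that $v'$ is sorted.

If not, an occurrence $\gamma'$ precedes an occurrence $\gamma$ of a
smaller event in $v'$. They lie in different standard parts, $P'$ and $P$
respectively. The part $P'$ contains an occurrence $\delta\ne\gamma'$ from
the class of $\gamma$. This is because $P'$ fills every quota, and if
$\gamma$ and $\gamma'$ are in the same class, then that class has quota
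$2D$. Reassign $\gamma$ to $P'$ and $\delta$ to $P$. Both parts remain in
$V_H$, and $P'$ is no longer sorted. This contradicts minimality and
proves the claim.

\emph{Step 2: choosing their partners.}
Call a collection of low parts \emph{bad} if it consists of exactly one
marker and some single letters, and these letters lie between the brackets
of the marker and spell a clean word. We can choose $k'$ low parts that do
not form a bad collection:
\begin{itemize}
\item If $k'=k$, all the low parts will do, by our assumption on $k$.
\item If $k'\le1$, any choice will do, because $\lambda$ is not clean.
\item If $2\le k'<k$, include two markers if there are two. Otherwise
choose only parts that are not markers.
\end{itemize}
Let $u'$ be the subsequence of $u$ formed by the chosen parts. Pair the
other low parts with the nonstandard high parts. Conditions (C1) and (C2)
do not constrain these pairs. By the insertion principle, it remains only
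to pair up and interleave the parts of $u'$ and $v'$. We may assume that
$k'\ge1$.

\emph{Step 3: assigning loads and windows.}
Let $N\in\mathbb{Z}^d$ be the total load of the standard parts, so that
$|N_j|\le Dk'$ for all $j$. Since $v'$ is sorted, it can be split into
standard words with \emph{any} $k'$ loads that sum to $N$. Also, for each
$i$ there is a gap in $v'$ after all the $o_i$ and before all the $c_i$. A
low event placed in this gap is in window $i$, whichever high part is its
partner.

It therefore suffices to assign a load to each chosen low part and a
window to each event of $u'$. The loads must sum to $N$, the windows must
be nondecreasing along $u'$, and (C1) and (C2) must hold. Coordinates of
the loads that are not mentioned below are chosen arbitrarily with the
correct sum. Let $g$ be the number of markers among the chosen parts.

\begin{enumerate}
\item \emph{$g=0$.} Put all events in window 1.

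\item \emph{$g\ge1$, and $|N_j|\ge g$ for some $j$.} Let $s$ be the sign
of $N_j$, and put all events in the window of the excess rule for $(j,s)$.
Since $g\le|N_j|\le Dk'$, we can obtain the sum $N_j$ with
$1\le se_j\le D$ for the markers and $0\le se_j\le D$ for the other parts.

\item \emph{$g\ge2$ and $|N_1|<g$.} Then $N_1$ is a sum of $g$ nonzero
integers of absolute value at most 2. If $N_1$ and $g$ have the same
parity, use terms $\pm1$. Otherwise assume by symmetry that $N_1\ge0$, and
use one term 2 and $g-1$ terms $\pm1$. This is possible because
$|N_1-2|\le g-1$; note that $N_1=0$ forces $g\ge3$ here. Give the markers
these values of $e_1$, and give the other parts $e_1=0$. Put all events in
the window of the balance rule.

\item \emph{$g=1$, $N=0$, and there is a spare part.} A chosen part is
\emph{spare} if it is empty, a lone left bracket, or a letter that is not
between the brackets of the marker. Give the marker $e_1=1$, one spare
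part $e_1=-1$, and all other parts $e_1=0$. Put the events before the
marker's left bracket in window 1, those after its right bracket in window
$p$, and the rest in the window of the balance rule.

\item \emph{$g=1$, $N=0$, and there is no spare part.} Then
$u'=\langle w\rangle$ with $|w|=k'-1$. By Step 2, some test catches $w$,
say with factors $w_1,\dots,w_r$. Put the brackets in the first and last
windows of its rule, and put $w_i$ in the $i$th window of the rule. Start
with load $b$ for the marker and load $\alpha_i$ for each letter of $w_i$.
The total is nonnegative. While a coordinate of the total is positive,
some load is positive in that coordinate; decrease that entry by 1. This
ends with total $0$ and preserves all the upper bounds on the loads.
\end{enumerate}
These cases are exhaustive, so $(u,v)$ is realized in $\Sigma^{(k)}$.
\end{proof}

\begin{lemma}\label{lem:machines}
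Let $M$ be a nondeterministic one-tape machine that accepts
$S\subseteq\{2,3,\dots\}$ in time $O(k^{1/4})$. From $M$ one can compute a
finite set $\T$ of tests such that $S(\T)\subseteq S$ and
$S\setminus S(\T)$ is finite. There is also a finite set $\T'$ of tests
with $S(\T')=S$.
\end{lemma}

\begin{proof}
Write $N=|w|$, and number the positions of $w$ from 1. A \emph{universal
condition} has the form ``for all positions $z_1,\dots,z_r$ of $w$,
$\Phi$ holds,'' where $r\ge0$. Here $\Phi$ is a Boolean combination of
statements ``the letter at $z_j$ is $a$'' and linear inequalities in
$z_1,\dots,z_r,N$ with integer coefficients.

The words that violate a universal condition are exactly those caught by a
finite set of tests, which can be computed from the condition. To see
this, split the violations according to the order and the equalities among
the $z_j$, the letters at these positions, and the terms of a disjunctive
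normal form of $\neg\Phi$. Each case asks for some positions in increasing
order, carrying given letters $a_1,\dots,a_h$ and satisfying a conjunction
of linear inequalities. Use the sets
$\Gamma,\{a_1\},\Gamma,\dots,\{a_h\},\Gamma$, and require each
even-numbered factor to have length 1. The positions and $N$ are sums of
factor lengths, so this is a test. It therefore suffices to describe the
clean words by finitely many universal conditions.

Let $M'$ be the following machine. It starts on a tape of $m$ cells with
marked ends, which holds an $m$-bit numeral for an integer $q$ and a mark
at cell $s$. It computes $k=qm+s+1$ in binary and simulates $M$ on $k$. It
rejects if it runs out of space, and it repeats any accepting
configuration forever.

We take $\Gamma$ to be a product of finitely many tracks and require
$N\ge2$. We first arrange $w$ in rows. On one binary track we require that
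position 1 carries 1, that position $N$ carries 0, and that no 0 precedes
a 1. There is then a unique position $m$ that carries a 1 and is followed
by a 0. Further universal conditions can refer to $m$, by quantifying over
such a pair of adjacent positions.

On a second track we mark the positions congruent to 1 modulo $m$. This is
enforced by requiring that 1 is the only marked position in $[1,m]$, and
that positions $z$ and $z+m$ are marked alike. In the same way, starting
from the interval $(N-m,N]$, we mark on a third track the positions
congruent to $N$ modulo $m$. Write $N=qm+s$ with $1\le s\le m$; then
$q\ge1$. The word consists of $q$ rows of length $m$, followed by a tail
of length $s$. The third track marks column $s$. The tail begins at the
unique position in $(N-m,N]$ that is marked on the second track. Hence
universal conditions can also refer to the first row, the last row, and
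the tail.

On the remaining tracks, each of the $q$ rows holds an $m$-bit numeral and
a configuration of $M'$. We require the following.
\begin{itemize}
\item The numeral in the last row is 1. Every other numeral is one more
than the numeral in the next row, without overflow. So the first row holds
$q$.
\item The first row holds the initial configuration of $M'$, with the
numeral and the mark at $s$ copied from the other tracks of that row.
\item Every later configuration follows from the preceding one by a move
of $M'$, and the last one is accepting.
\end{itemize}
As in the usual computation tableau, we record the carries on an
additional track, and record the chosen move in the cell under the head.
Apart from the references to the first row, the last row, and the tail,
each requirement then concerns only the letters at positions
$z-1,z,z+1,z+m-1,z+m,z+m+1$. So these are universal conditions. Let $\T$
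be the resulting set of tests.

If a word of length $N$ is clean, then $M$ accepts $qm+s+1=N+1$. Thus
$S(\T)\subseteq S$. Conversely, let $k\in S$, and take $N=k-1$ and
$m=\lceil k^{3/10}\rceil$. Then $q=\Theta(k^{7/10})$. The machine $M'$
converts $m$ and $s$ to binary in $O(m^2)$ steps within its $m$ cells. The
arithmetic takes time and space $(\log k)^{O(1)}$, and the simulation of
$M$ takes time and space $O(k^{1/4})$. For large $k$, we have $q<2^m$, and
an accepting computation fits in $m$ cells and $q-1$ steps. Hence
$k\in S(\T)$ for all sufficiently large $k\in S$.

Finally, let $F=S\setminus S(\T)$, a finite set. Replace the formula
$\Phi$ in each universal condition by ``$N+1\in F$ or $\Phi$.'' The
resulting tests $\T'$ satisfy $S(\T')=S(\T)\cup F=S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:anon}]
For (a), apply Lemma~\ref{lem:systems} to the tests $\T'$ of
Lemma~\ref{lem:machines}. Total secrecy implies run-based secrecy, so both
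properties fail for $k\in S$ and both hold for $k\notin S$.

For (b), fix a finite system $\Sigma$. The set $\Sigma^{(k)}$ is accepted
by a nondeterministic automaton whose state records how many sessions have
produced each trace of $\Sigma$ so far. It has at most $(k+1)^{|\Sigma|}$
states. Guess two traces of $\Sigma^{(k)}$, which have length $O(k)$. Let
$u$ be the low view of the first and $v$ the high view of the second.
Whether $(u,v)$ is realized is a reachability question in the graph whose
vertices consist of a state of the automaton, a position in $u$, and a
position in $v$. It can be decided in deterministic time $k^{O(1)}$.
Accept if the answer is no.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:undec}]
Given a Turing machine $Z$, let $S_Z$ be the set of $k\ge2$ such that $Z$
halts on the empty input within $\log_2k$ steps. This set is infinite if
$Z$ halts and empty otherwise. From $Z$ we can compute a one-tape machine
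that accepts $S_Z$ in time $(\log k)^{O(1)}$. By the first assertion of
Lemma~\ref{lem:machines} and by Lemma~\ref{lem:systems}, we can then
compute a finite system whose leak set is contained in $S_Z$ and omits
only finitely many of its elements. This system is totally secret, its low
views have length at most 2, and its leak set is nonempty iff $Z$ halts.
A computable bound on the least element of a nonempty leak set would
decide the halting problem, by enumeration up to that bound.
\end{proof}

\section{Proofs for Section~\ref{sec:prob}}

\begin{restate}{Theorem~\ref{thm:prob}}
For a probabilistic session of finite length, the following are
equivalent: (a) it is secret in $k$ copies for every $k$; (b) it is secret
in two copies; (c) its timed views are mutually independent. If these
conditions hold, then for each step $t$ at most one agent has an event at
step $t$ with positive probability.
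\end{restate}

\begin{proof}
Under a fixed schedule, an agent's view is a function of her timed views
of the sessions. So (c) implies (a), and (a) implies (b). Assume (b).
Primed random variables refer to session 2. For
$\varepsilon\in\{1,-1\}^m$, let $\sigma_\varepsilon$ be the schedule with
$m$ rounds in which both sessions perform step $t$ in round $t$, with
session 1 going first iff $\varepsilon_t=1$.

\medskip\noindent\emph{Step 1: no step is shared.}
Suppose that two agents, say 1 and 2, each have an event at step $t$ with
positive probability. Let $A$ be the step at which agent 1's $j_1$th event
occurs, and $B$ the step at which agent 2's $j_2$th event occurs, with
value $\infty$ if there is no such event. We can choose $j_1$ and $j_2$ so
that $\Pr(A=t)>0$ and $\Pr(B=t)>0$.

For a given schedule, let $F$ be the event that $A$ and $A'$ are finite
and step $A'$ of session 2 comes before step $A$ of session 1. Define $G$
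in the same way from $B$ and $B'$. Agent 1's view determines $F$ and the
event $\{A,A'<\infty\}$. Agent 2's view determines $G$ and the event
$\{B,B'<\infty\}$.

In particular, $F$ is independent of $\{B,B'<\infty\}$ under every
$\sigma_\varepsilon$. Changing $\varepsilon_t$ from $1$ to $-1$ enlarges
$F$ by exactly the event $\{A=A'=t\}$. Subtracting the two independence
identities gives
\[
\Pr(A=t,\ B<\infty)^2=\Pr(A=t)^2\,\Pr(B<\infty)^2>0 .
\]
Similarly, $\Pr(B=t,\ A<\infty)>0$. Let $\nu$ be the distribution of
$(A,B)$ given that both are finite, and let $\nu_0$ be the product of its
marginals. We have just shown that $\nu_0(t,t)>0$. On the other hand,
$\nu$ gives the diagonal probability 0, since a step has at most one
event.

Condition on $\{A,A'<\infty\}\cap\{B,B'<\infty\}$. The two agents' views
remain independent, and $(A,B)$ and $(A',B')$ become independent samples
from $\nu$. Hence, for every schedule,
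\begin{equation}\label{eq:same}
(\nu\times\nu)(F\cap G)=(\nu\times\nu)(F)\cdot(\nu\times\nu)(G)
=(\nu_0\times\nu_0)(F\cap G).
\end{equation}
Given steps $a<b$ and $a'<b'$, take a schedule in which step $a$ of
session 1 is adjacent to step $a'$ of session 2, and step $b$ of session 1
is adjacent to step $b'$ of session 2. Either pair can be swapped without
changing the order of any other two steps. The alternating sum of
(\ref{eq:same}) over the four resulting schedules retains only the
outcomes in which one swap affects $F$ and the other affects $G$. This
gives
\begin{equation}\label{eq:gram}
\nu(a,b)\nu(a',b')+\nu(b,a)\nu(b',a')
=\nu_0(a,b)\nu_0(a',b')+\nu_0(b,a)\nu_0(b',a').
\end{equation}

Let $a_0$ be the least value that $A$ or $B$ takes with positive
$\nu$-probability. By symmetry, assume that $\nu(A=a_0)>0$. Consider the
schedule that runs $a_0$ steps of session 1, then all of session 2, and
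then the rest of session 1. For this schedule $F=\{A>a_0\}$ and
$G=\{B>a_0\}$. So the disjoint events $\{A=a_0\}$ and $\{B=a_0\}$ are
independent under $\nu$, and therefore $\nu(B>a_0)=1$.

Set $a=a_0$ in (\ref{eq:gram}) and sum over $b>a_0$. We obtain
\[
\nu(A=a_0)\,\nu(a',b')=\nu(A=a_0)\,\nu_0(a',b')\qquad\mbox{for all }a'<b'.
\]
Thus $\nu$ and $\nu_0$ agree above the diagonal. Taking $(a,b)=(a',b')$ in
(\ref{eq:gram}) shows that they also agree below it. Hence $\nu_0$ gives
probability 1 to the complement of the diagonal. This contradicts
$\nu_0(t,t)>0$.

\medskip\noindent\emph{Step 2: the timed views are independent.}
Let $S_i$ be the set of steps at which agent $i$ has an event with
positive probability. By Step 1, these sets are pairwise disjoint. For
each $i$, fix a timed view $\xi_i$ of positive probability. Let $u_i$ be
its sequence of events and $T_i\subseteq S_i$ the set of steps at which
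they occur.

Define a function $f_i$ of $i$'s two-session view as follows. It is 0
unless her view of each session is $u_i$. Otherwise it is a product of
$|u_i|$ signs, where the $j$th sign is $1$ if her $j$th event in session 1
precedes her $j$th event in session 2, and $-1$ if not. Let
$f_i(\varepsilon)$ be its value under $\sigma_\varepsilon$, and put
\[
g_i(\varepsilon)=f_i(\varepsilon)\prod_{t\in T_i}\varepsilon_t .
\]

Fix the outcomes of both sessions, and suppose that $f_i\ne0$. The $j$th
sign equals $\varepsilon_t$ if both $j$th events occur at step $t$. If
they occur at different steps, it does not depend on $\varepsilon$. Hence
$f_i(\varepsilon)=\pm\prod_{t\in U}\varepsilon_t$, where $U\subseteq S_i$
is the set of steps at which such coincidences occur. Since
$|T_i|=|u_i|$, we have $U=T_i$ iff $X_i=X_i'=\xi_i$, and in that case the
leading sign is $+$. It follows that, for every outcome of positive
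probability, $g_i$ depends only on the coordinates of $\varepsilon$ in
$S_i$, and its average over $\varepsilon$ is the indicator of
$X_i=X_i'=\xi_i$.

By (b), for every $\varepsilon$ we have
\[
\mathbb{E}\prod_i g_i(\varepsilon)=\prod_i\mathbb{E}\,g_i(\varepsilon).
\]
Average this identity over $\varepsilon$. The sets $S_i$ are disjoint, so
on each side the average of the product is the product of the averages.
The result is
\[
\Pr(X_1=\xi_1,\dots,X_n=\xi_n)^2=\prod_i\Pr(X_i=\xi_i)^2 .
\]
Taking square roots gives (c). The last assertion of the theorem was
proved in Step 1.
\end{proof}

\end{document}
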